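# A NEAREST-POINT DICHOTOMY IN $\ell_p$-SUMS, KÖTHE–BOCHNER AND ORLICZ SPACES, WITH APPLICATIONS TO METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when closed sets have nearest points, and when coderivative conditions imposed only at nearest points imply metric regularity, in three families of Banach spaces with their given norms. These are the sums $\ell_p(E)$ with $1<p<\infty$ and, over a nonatomic $\sigma$-finite measure, the Köthe–Bochner spaces $L(E)$ with $L$ Kadec–Klee and the Orlicz–Bochner spaces with the Luxemburg norm. The nonzero Banach space $E$ is arbitrary. If such a space is reflexive and Kadec–Klee, nearest points exist generically and the coderivative criterion is valid. In every other case it contains an arbitrarily small Lipschitzian perturbation of a half-space in which no outside point has a nearest point, and the criterion fails. In particular, $E$ is reflexive and Kadec–Klee if and only if every nonempty closed proper subset of $\ell_2(E)$ contains a nearest point to some outside point. The main tool is a sufficient condition on the dual norm that can be used in any Banach space.

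*2020 Mathematics Subject Classification*: 49J53, 41A65, 46B20, 46E30, 46E40.

*Key words and phrases*: Nearest point, Antiproximinal set, Kadec–Klee property, Metric regularity in Robinson's sense, Normal coderivative, Köthe–Bochner space, Orlicz space.

## 1. Introduction

Consider the parametric *generalized inequality system*

$$0\in F(x,y), \tag{1.1}$$

where $F\colon X\times Y\rightrightarrows Z$, and its solution map

$$G(y)=\{x\in X : 0\in F(x,y)\}. \tag{1.2}$$

Metric regularity in the sense of Robinson [20] bounds $\operatorname{dist}(x,G(y))$ by a multiple of $\operatorname{dist}(0,F(x,y))$. Coderivative conditions for it can be found in [14, 15, 19, 22]. Huy and Yao [9, Proposition 3.6] showed in Asplund spaces that the coderivative need only be tested at the points of $F(x,y)$ nearest to the origin, provided that the metric projection is inner semicompact. Their Corollary 3.10 uses a similar test with a moving target. The projection hypothesis is automatic in finite dimensions, but it is restrictive in function spaces. One would like to know which spaces $Z$ supply enough nearest points for such a test to be conclusive.

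This leads to an old problem of approximation theory. Lau [13] proved that in a reflexive Kadec–Klee space a generic point has a nearest point in any given nonempty closed set. Konyagin [12] proved that every other space contains a nonempty closed set for which nearest points are missing from some open set of points. Konyagin's theorem leaves open whether nearest points exist somewhere else, which is what a local test needs. Indeed, Borwein and Fitzpatrick [2] found a reflexive space without the Kadec–Klee property in which nearest points are dense in the boundary of every closed set. Whether this density holds in all reflexive spaces is recorded as an open question in [3, Question 1], and the question whether there is always at least one nearest point appears in [1]. We refer to [4] for the role of these matters in proximal analysis and to [5] for a survey.

Our purpose is to decide both problems for the given norms of the usual vector-valued sequence and function spaces. Theorem 3.3 covers $\ell_p(E)$ for $1<p<\infty$ and, over a nonatomic $\sigma$-finite measure, $L(E)$ for Kadec–Klee Köthe spaces $L$ and $L_\Phi(E)$ with the Luxemburg norm. In these spaces the intermediate behavior found in [2] never occurs. Either Lau's theorem applies, or some nonempty closed proper subset has no nearest point to any outside point. The same alternative decides the validity of the coderivative test, and we express it explicitly in terms of $E$, $L$ and $\Phi$.

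For example, give $\mathbb R^n$ any norm. Then every nonempty closed proper subset of $L_2([0,1];\mathbb R^n)$ has a nearest point to some outside point if and only if that norm is strictly convex. For the maximum norm on $\mathbb R^2$ we write down a $C^\infty$ hypersurface without nearest points. Thus the questions in [1, 3] have negative answers already in a standard space of controls.

It is known that oscillations destroy the Kadec–Klee property of Lebesgue–Bochner spaces; see [16, 21]. One such failure is not enough for our purpose, as the example in [2] shows. We prove that in the spaces above the failure can be repeated indefinitely, and that indefinite repetition removes all nearest points of a suitable set.

Section 2 collects the notation and the results that we quote. Section 3 contains the main theorem, its proof and its consequences.

## 2. Preliminaries

All spaces are real, and $\mathbb N=\{1,2,\dots\}$. We write $B_r(z)$ for the closed ball of center $z$ and radius $r$, $B_Z$ for the closed unit ball of $Z$, $\chi_A$ for the characteristic function of $A$, and $t_+=\max\{t,0\}$. For a closed set $\Omega\subset Z$ let

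$$\mathcal M(v,\Omega)=\{z\in\Omega : \|z-v\|=\operatorname{dist}(v,\Omega)\}.$$

The set $\Omega$ is *almost proximinal* if $\mathcal M(v,\Omega)\ne\emptyset$ for all $v$ in a dense $G_\delta$ subset of $Z$. It is *antiproximinal* if $\emptyset\neq\Omega\neq Z$ and $\mathcal M(v,\Omega)=\emptyset$ for every $v\notin\Omega$.

A Banach space is *Kadec–Klee* if weak convergence of a sequence, together with convergence of its norms to the norm of the limit, implies norm convergence. A Banach space $E$ is *strongly convex* if every sequence $e_i\in B_E$ with $e^*(e_i)\to1$ for some unit functional $e^*$ is convergent. This holds exactly when $E$ is reflexive, strictly convex and Kadec–Klee [8, 10].

**Theorem 2.1.** (a) ([13]; see also [2]). *Every nonempty closed subset of a reflexive Kadec–Klee space is almost proximinal.*

(b) ([10]). *On every nonreflexive Banach space some unit functional does not attain its norm.*

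We use the Mordukhovich normal cone $N(\cdot\,;\Omega)$, the limiting subdifferential $\partial$ and the Fréchet subdifferential $\widehat\partial$ as defined in [18]. The *normal coderivative* of $H\colon X\rightrightarrows Z$ is

$$D^*H(x,z)(z^*)=\{x^*\in X^* : (x^*,-z^*)\in N((x,z);\operatorname{gph}H)\}.$$

**Theorem 2.2.** ([18, Chapters 1–3]). *Let $W$ be an Asplund space.*

(a) *A Lipschitzian function on $W$ has Fréchet subgradients at a dense set of points.*

(b) *If $\varphi_1,\varphi_2$ are Lipschitzian and $w$ minimizes $\varphi_1+\varphi_2$ over a closed set $S$, then $0\in\partial\varphi_1(w)+\partial\varphi_2(w)+N(w;S)$.*

Subgradients of an $\ell$-Lipschitzian function have norm at most $\ell$, and for convex functions $\partial$ is the usual subdifferential. We also need the following case of the minimax theorem [7]: if $Q\subset\mathbb R^n$ is compact and convex, $B$ is convex, and $\Lambda\colon\mathbb R^n\times B\to\mathbb R$ is affine in each variable, then $\sup_B\min_Q\Lambda=\min_Q\sup_B\Lambda$.

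Throughout, $(T,\mu)$ is a nonzero, complete, nonatomic, $\sigma$-finite measure space. A *Köthe space* is a Banach space $L$ of measurable functions on $T$ with the following properties. If $|\rho_1|\le|\rho_2|$ and $\rho_2\in L$, then $\rho_1\in L$ and $\|\rho_1\|\le\|\rho_2\|$. For every set $A$ of finite measure, $\chi_A\in L$ and the elements of $L$ are integrable on $A$. The Köthe dual is denoted by $L'$ and its norm by $\|\cdot\|'$.

For a Banach space $E\ne\{0\}$, the space $L(E)$ consists of the strongly measurable maps $w\colon T\to E$ with $\|w(\cdot)\|_E\in L$, normed by the $L$-norm of this function. It contains isometric copies of $L$ and $E$.

An *Orlicz function* is a convex function $\Phi\colon[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi\not\equiv0$. We extend it evenly to $\mathbb R$. The Orlicz space $L_\Phi$ always carries the *Luxemburg norm*, whose unit ball is $\{\rho: I(\rho)\le1\}$, where $I(\rho)=\int\Phi(\rho)\,d\mu$.

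**Theorem 2.3.** (a) ([17]). *If $L$ is reflexive, then $L^*=L'$ and the norms of $L$ and $L'$ are order continuous. If $E$ is also reflexive, then $L(E)$ is reflexive and $L(E)^*=L'(E^*)$ isometrically.*

(b) ([11]). *If $L_\Phi$ is reflexive and $\Phi$ is strictly convex, then $L_\Phi$ is locally uniformly convex, and hence Kadec–Klee.*

**Lemma 2.4.** *Let $\nu$ be a probability measure equivalent to $\mu$, and let $0<p<1$. There are measurable functions $\xi_i\colon T\to\{-1,0,1\}$ with $\nu(\xi_i\ne0)=p$ such that*

$$\Big\|\int\xi_iu\,d\mu\Big\|\to0\quad\text{and}\quad\int|\xi_i|\rho\,d\mu\to p\int\rho\,d\mu \tag{2.1}$$

*for every Bochner integrable $u$ and every integrable $\rho$.*

*Proof.* Since $\nu$ is nonatomic, there are independent $\xi_i$ taking each of the values $\pm1$ with probability $p/2$, and the value $0$ otherwise. The sequences $(\xi_i)$ and $(|\xi_i|-p)$ are uniformly bounded and orthogonal in $L_2(\nu)$. Hence their $\nu$-integrals over any fixed set tend to zero. Approximating $u\,d\mu/d\nu$ and $\rho\,d\mu/d\nu$ by simple functions gives (2.1). ∎

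## 3. Main Results

Let $X$ be an Asplund space, $Y$ a topological space and $Z$ a Banach space. Let $F\colon X\times Y\rightrightarrows Z$ be such that every $F_y:=F(\cdot,y)$ has closed graph, and let $\omega_0=(x_0,y_0,0)\in\operatorname{gph}F$. The map $G$ in (1.2) is *metrically regular around $\omega_0$ in Robinson's sense* if there are $c,\gamma>0$ such that

$$\operatorname{dist}(x,G(y))\le c\operatorname{dist}(0,F(x,y))$$

for all $(x,y)$ near $(x_0,y_0)$ with $\operatorname{dist}(0,F(x,y))\le\gamma$.

**Definition 3.1.** We say that $F$ *passes the nearest-point test* at $\omega_0$ with constant $\sigma>0$ if there are $r>0$ and a neighborhood $V$ of $y_0$ such that $\|x^*\|\ge\sigma$ whenever

$$\begin{gathered}y\in V,\quad x\in B_r(x_0),\quad v\in B_r(0)\setminus F_y(x),\quad z\in\mathcal M(v,F_y(x))\cap B_r(0),\\ \|z^*\|=1,\quad z^*(z-v)=\|z-v\|,\quad x^*\in D^*F_y(x,z)(z^*).\end{gathered} \tag{3.1}$$

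The *nearest-point criterion is valid in $Z$* if, for all $X,Y,F,\omega_0$ as above, passing this test implies metric regularity of $G$ around $\omega_0$ in Robinson's sense.

**Definition 3.2.** (a) A Banach space $Z$ has *property* (N) if there is a unit functional $f\in Z^*$ with the following feature. For every $\varepsilon\in(0,1)$ there is an $\varepsilon$-Lipschitzian function $\psi\colon Z\to[0,\varepsilon]$ such that $f-\psi$ attains its supremum on no closed ball of positive radius.

(b) The space $Z$ has *property* (R) if there are $f\in Z^*\setminus\{0\}$ and, for each $m\in\mathbb N$, a weak* null sequence $(g_{m,i})_{i\in\mathbb N}$ in $Z^*$ and a number $\delta_m>0$ with the following feature. For every $m$ and every functional

$$h=f+\sum_{j<m}s_jg_{j,i_j},\qquad s_j\in[0,1],\quad i_j\in\mathbb N, \tag{3.2}$$

one has

$$\liminf_{i\to\infty}\|h+sg_{m,i}\|\ge\|h\|+s\delta_m\qquad\forall s\in[0,1]. \tag{3.3}$$

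Thus (R) says that the dual norm has a corner at $f$ which is detected by a weak* null sequence, and that a new such corner remains after any finite number of tilts (3.2).

Our main result is the following.

**Theorem 3.3.** *Let $E\ne\{0\}$ be a Banach space, and let $Z$ be one of the following spaces:*

(A) *$\ell_p(E)$, where $1<p<\infty$;*

(B) *$L(E)$, where $L$ is a Kadec–Klee Köthe space on $(T,\mu)$;*

(C) *$L_\Phi(E)$, where $\Phi$ is any Orlicz function and $L_\Phi$ has the Luxemburg norm.*

*Then the following statements are equivalent.*

(i) *$Z$ is reflexive and Kadec–Klee.*

(ii) *Every nonempty closed subset of $Z$ is almost proximinal.*

(iii) *$Z$ contains no antiproximinal set.*

(iv) *The nearest-point criterion is valid in $Z$.*

(v) *In case* (A), *$E$ is reflexive and Kadec–Klee. In case* (B), *$L$ is reflexive and $E$ is strongly convex. In case* (C), *$L_\Phi$ is reflexive, $\Phi$ is strictly convex and $E$ is strongly convex.*

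*If these statements fail, then $Z$ has property* (N), *and the sets $\{z: f(z)\ge\psi(z)\}$ given by that property are antiproximinal.*

The proof rests on several auxiliary results. The first one applies to arbitrary Banach spaces.

**Proposition 3.4.** *If $Z$ is nonreflexive or has property* (R), *then it has property* (N). *Whenever $f$ and $\psi$ are as in* (N), *the set $C=\{z: f(z)\ge\psi(z)\}$ is antiproximinal.*

*Proof.* We begin with the last assertion. The set $C$ is closed and lies between the half-spaces $\{f\ge\varepsilon\}$ and $\{f\ge0\}$. Suppose that $v\notin C$ has a nearest point $\bar z\in C$, and put $r=\|\bar z-v\|$. Then $f-\psi<0$ on the interior of $B_r(v)$, so $f-\psi\le0$ on $B_r(v)$. Hence $\bar z$ maximizes $f-\psi$ on this ball, which is impossible.

If $Z$ is nonreflexive, Theorem 2.1(b) gives (N) with $\psi=0$. Assume now that (R) holds, and fix $\varepsilon\in(0,1)$.

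*Step 1: Construction of $\psi$.* Dividing all the data by $\|f\|$, we may assume that $\|f\|=1$. Weak* null sequences are bounded, and (R) is preserved if $(g_{m,i})_i$ and $\delta_m$ are multiplied by a common factor in $(0,1]$ depending on $m$. So we may also assume that $\|g_{m,i}\|\le\varepsilon2^{-m}$. Put

$$\theta_m=\min\{\delta_m/m,\ \varepsilon2^{-m}\},\qquad a_m=2^{-m-1}\min\{\theta_1,\dots,\theta_m\}.$$

Then

$$\sum_{j\ge m}a_j<\theta_m\le\varepsilon\qquad\forall m\in\mathbb N. \tag{3.4}$$

Let $\mathcal I=\{0,1,2,\dots,\infty\}$ be the one-point compactification of the nonnegative integers. Define

$$c_m(0,z)=0,\qquad c_m(i,z)=(\theta_m-g_{m,i}(z))_+\quad(i\in\mathbb N),\qquad c_m(\infty,z)=\theta_m .$$

Since $g_{m,i}(z)\to0$, the function $c_m(\cdot,z)$ is continuous on $\mathcal I$. For $n=(n_1,n_2,\dots)\in\mathcal I^{\mathbb N}$ put $P_m(n)=2^{-(n_1+\dots+n_m)}$, with $2^{-\infty}=0$, and

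$$\Psi(n,z)=\sum_{m=1}^\infty\big[a_mP_m(n)+c_m(n_m,z)\big].$$

For fixed $z$ the series converges uniformly in $n$. Hence $\Psi(\cdot,z)$ is continuous on the compact space $\mathcal I^{\mathbb N}$, and we may define

$$\psi(z)=\min_n\Psi(n,z).$$

Each $\Psi(n,\cdot)$ is $\varepsilon$-Lipschitzian, and so is $\psi$. Taking $n=(0,0,\dots)$ shows that $0\le\psi\le\varepsilon$.

A minimizing sequence of indices $n$ has only finite entries. Indeed, if $n_m=\infty$, the terms of index at least $m$ contribute at least $\theta_m$. By (3.4), replacing all $n_j$ with $j\ge m$ by $0$ makes their contribution strictly smaller, and it leaves the earlier terms unchanged.

*Step 2: No point of a ball is a maximizer.* Let $r>0$ and $\bar z\in B_r(v)$, and choose $n$ with $\psi(\bar z)=\Psi(n,\bar z)$. Fix $m>1/r$, so that $\theta_m<r\delta_m$. Put $J=\{j<m: n_j\ne0\}$, $g_j=g_{j,n_j}$ for $j\in J$, and

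$$b=\sum_{j<m}a_jP_j(n),\qquad \kappa=f(\bar z)-\sum_{j\in J}(\theta_j-g_j(\bar z))_+ .$$

By Step 1 we have $P_m(n)>0$. Therefore

$$f(\bar z)-\psi(\bar z)\le\kappa-b-a_mP_m(n)<\kappa-b. \tag{3.5}$$

Let $Q=[0,1]^J\times[0,1]$, and write $h_s=f+\sum_{j\in J}s_jg_j$ for $(s,t)\in Q$. We estimate $\psi$ from above by using the indices $(n_1,\dots,n_{m-1},i,0,0,\dots)$ with $i\in\mathbb N$. Since $-\lambda_+=\min_{0\le t\le1}(-t\lambda)$, we obtain for every $z\in Z$

$$f(z)-\psi(z)\ge-b-\varepsilon2^{-i}+\min_{(s,t)\in Q}\Big[(h_s+tg_{m,i})(z)-\sum_{j\in J}s_j\theta_j-t\theta_m\Big].$$

Taking the supremum over $B_r(v)$ and applying the minimax theorem gives

$$\sup_{B_r(v)}(f-\psi)\ge-b-\varepsilon2^{-i}+\min_Q\Lambda_i, \tag{3.6}$$

where

$$\Lambda_i(s,t)=(h_s+tg_{m,i})(v)+r\|h_s+tg_{m,i}\|-\sum_{j\in J}s_j\theta_j-t\theta_m .$$

For fixed $(s,t)\in Q$, condition (3.3) and $g_{m,i}(v)\to0$ yield

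$$\begin{aligned}\liminf_i\Lambda_i(s,t)&\ge h_s(v)+r\|h_s\|-\sum_{j\in J}s_j\theta_j+t(r\delta_m-\theta_m)\\&\ge h_s(\bar z)-\sum_{j\in J}s_j\theta_j\ \ge\ \kappa .\end{aligned}$$

The functions $\Lambda_i$ have a common Lipschitz constant on the compact set $Q$. Hence $\liminf_i\min_Q\Lambda_i\ge\kappa$. Now (3.6) gives $\sup_{B_r(v)}(f-\psi)\ge\kappa-b$, and (3.5) shows that $\bar z$ is not a maximizer. ∎

The next three propositions verify (R) in the three families.

**Proposition 3.5.** *Let $E$ be reflexive and $1<p<\infty$. If $E$ is Kadec–Klee, then so is $\ell_p(E)$. Otherwise $\ell_p(E)$ has property* (R).

*Proof.* The first assertion is classical. If $w_i\to w$ weakly and $\|w_i\|\to\|w\|$, lower semicontinuity in each coordinate forces the norms of the coordinates to converge and the tails to be uniformly small. One then applies the Kadec–Klee property coordinatewise.

Suppose that $E$ is not Kadec–Klee. There are unit vectors $e_i,e$ and $\delta>0$ such that $e_i\to e$ weakly and $\|e_i-e\|\ge\delta$. Choose unit functionals $e^*,u_i^*$ with $e^*(e)=1$ and $u_i^*(e_i-e)\ge\delta$. Passing to a subsequence, we may assume that $u_i^*\to u^*$ weakly. The sequence $k_i=u_i^*-u^*$ is weakly null, $\|k_i\|\le2$, and

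$$k_i(e_i)=u_i^*(e_i-e)+u_i^*(e)-u^*(e_i)$$

has lower limit at least $\delta$. Evaluation at $e_i$ gives

$$\liminf_i\|te^*+sk_i\|\ge t+s\delta\qquad\forall s,t\ge0. \tag{3.7}$$

Let $q$ be the conjugate exponent. In $\ell_p(E)^*=\ell_q(E^*)$ put $f=(2^{-m}e^*)_m$. Let $g_{m,i}$ have $k_i$ as its $m$-th coordinate and zeros elsewhere.

A functional $h$ as in (3.2) has $m$-th coordinate $te^*$ with $t=2^{-m}$, and $\|h\|\le K_m:=\|f\|+2m$. The function $\eta(\lambda)=(\|h\|^q-t^q+\lambda^q)^{1/q}$ is convex and increasing on $[0,\infty)$, with $\eta(t)=\|h\|$ and $\eta'(t)=(t/\|h\|)^{q-1}$. By (3.7),

$$\liminf_i\|h+sg_{m,i}\|\ge\eta(t+s\delta)\ge\|h\|+s\delta\,(2^{-m}/K_m)^{q-1}.$$

This is (3.3). ∎

**Proposition 3.6.** *Let $L$ be any Köthe space on $(T,\mu)$, and suppose that $L(E)$ is reflexive.*

(a) *If $E$ is not strongly convex, then $L(E)$ has property* (R).

(b) *If $E$ is strongly convex and $L$ is Kadec–Klee, then $L(E)$ is Kadec–Klee.*

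Assertion (b) is of a known type; see [16, 17]. We include a proof for completeness.

*Proof.* Both $L$ and $E$ are reflexive. Fix a probability measure $\nu$ equivalent to $\mu$.

(a) There are a unit functional $e^*$, a number $\delta>0$ and vectors $e_i^\pm\in B_E$ such that $e^*(e_i^\pm)\to1$ and $\|e_i^+-e_i^-\|\ge2\delta$. Write $e_i^\pm=b_i\pm d_i$, and choose unit functionals $k_i$ with $k_i(d_i)\ge\delta$.

Take $\tau\in L'$ with $\tau\ge0$ and $\|\tau\|'=1$. By order continuity there is $p\in(0,1)$ such that $\|\tau\chi_A\|'\le1/4$ whenever $\nu(A)\le p$. For each $m$ let $(\xi_{m,i})_i$ be given by Lemma 2.4 with parameter $p_m=2^{-m}p$. Define

$$f(w)=\int\tau\,e^*(w)\,d\mu,\qquad g_{m,i}(w)=2^{-m}\int\tau\,\xi_{m,i}\,k_i(w)\,d\mu .$$

Since $\tau w$ is Bochner integrable, (2.1) shows that $(g_{m,i})_i$ is weak* null.

Let $h$ be as in (3.2), and put $A=\bigcup_{j<m}\{\xi_{j,i_j}\ne0\}$. Then $\nu(A)\le p$, and for every $w$

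$$h(w)=h(\chi_Aw)+\int_{T\setminus A}\tau\,e^*(w)\,d\mu,\qquad |h(\chi_Aw)|\le2\|\tau\chi_A\|'\,\|w\|\le\tfrac12\|w\|.$$

Testing on functions supported in $T\setminus A$ gives $\|h\|\ge\|\tau\chi_{T\setminus A}\|'\ge3/4$. Choose $w$ in the unit ball with $h(w)=\|h\|$, and put $\rho=\|w(\cdot)\|_E\,\chi_{T\setminus A}$. The preceding estimates show that $\int\tau\rho\,d\mu\ge1/4$.

Now let

$$w_i=\chi_Aw+\rho\,(b_i+\xi_{m,i}d_i).$$

The function $b_i+\xi_{m,i}d_i$ takes its values in the segment $[e_i^-,e_i^+]$. Hence $\|w_i\|\le1$ and

$$\liminf_ih(w_i)\ge h(\chi_Aw)+\int\tau\rho\,d\mu\ge\|h\|.$$

Moreover,

$$g_{m,i}(w_i)=g_{m,i}(\chi_Aw)+2^{-m}k_i(b_i)\int\xi_{m,i}\tau\rho\,d\mu+2^{-m}k_i(d_i)\int|\xi_{m,i}|\tau\rho\,d\mu .$$

By (2.1), the first two terms tend to zero, and the last has lower limit at least $\delta_m:=2^{-m}p_m\delta/4$. Evaluating $h+sg_{m,i}$ at $w_i$ proves (3.3).

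(b) Let $w_i\to w$ weakly, with $\|w_i\|=\|w\|=1$. It suffices to find a norm convergent subsequence. Choose a unit element $\Gamma\in L'(E^*)$ with $\int\langle\Gamma,w\rangle\,d\mu=1$. Put $\tau=\|\Gamma(\cdot)\|$ and $\rho_i=\|w_i(\cdot)\|$. Then

$$1\ge\int\tau\rho_i\,d\mu\ge\int\langle\Gamma,w_i\rangle\,d\mu\to1. \tag{3.8}$$

We may assume that $\rho_i\to\rho$ weakly in $L$. By (3.8), $\int\tau\rho\,d\mu=1$, so $\|\rho\|=1$ and $\rho_i\to\rho$ in norm.

We claim that $\rho=0$ almost everywhere on $D=\{\tau=0\}$. Take $(\xi_i)$ from Lemma 2.4. The functions $\rho\chi_{T\setminus D}+\xi_i\rho\chi_D$ converge weakly to $\rho\chi_{T\setminus D}$. All these functions, and their limit, have norm one, since they are dominated by $\rho$ and their pairing with $\tau$ equals one. Hence $\||\xi_i|\rho\chi_D\|\to0$. By (2.1), $|\xi_i|\rho\chi_D$ converges weakly to a positive multiple of $\rho\chi_D$, which proves the claim.

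By (3.8), the nonnegative functions $\tau\rho_i-\langle\Gamma,w_i\rangle$ tend to zero in $L_1$. Pass to a subsequence along which they tend to zero almost everywhere, $\rho_i\to\rho$ almost everywhere, and all $\rho_i$ are dominated by one element of $L$. Where $\rho(t)=0$, we have $w_i(t)\to0$. At almost every other point, $\tau(t)>0$ and both $\|w_i(t)\|$ and $\langle\Gamma(t)/\tau(t),w_i(t)\rangle$ tend to $\rho(t)$, so $w_i(t)$ converges by strong convexity. Order continuity of $L$ now gives convergence in $L(E)$. ∎

**Proposition 3.7.** *If $L_\Phi$ is reflexive and $\Phi$ is not strictly convex, then $L_\Phi(E)$ has property* (R) *for every $E\ne\{0\}$.*

*Proof.* Take a norm-attaining unit functional $e^*\in E^*$. The operator $w\mapsto e^*\circ w$ maps the unit ball of $L_\Phi(E)$ onto that of $L_\Phi$. Its adjoint is a weak* continuous isometry, so it suffices to treat $E=\mathbb R$.

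Let $\Phi$ be affine with slope $\beta\ge0$ on $[a,b]$, where $0<a<b$. Put $c=(a+b)/2$ and $d=(b-a)/4$. Choose disjoint sets $T_0,T_1$ of finite positive measure with $\Phi(c)\mu(T_0)<1$, and then $c_1>0$ with

$$\Phi(c)\mu(T_0)+\Phi(c_1)\mu(T_1)=1. \tag{3.9}$$

Take $\beta_1\in\partial\Phi(c_1)$. Since $\Phi(c_1)>0$, we have $\beta_1>0$.

The function $\Phi$ is not affine on $[a,\infty)$. Otherwise either $\Phi\equiv0$, or $L_\Phi$ contains a copy of the nonreflexive space $L_1(T_0)$. Hence there are $R>b$ and $\eta>0$ such that each number in $[\beta-\eta,\beta+\eta]$ is a subgradient of $\Phi$ at some point of $[-R,R]$. Fix $p\in(0,1/2]$, requiring also that $2p\Phi(R)\le\beta d$ if $\beta>0$.

Apply Lemma 2.4 on $T_0$, with $\nu=\mu/\mu(T_0)$ and parameter $p_m=2^{-m}p$. Extend the resulting functions $\xi_{m,i}$ by zero. In $L_\Phi'$ define

$$f=\beta\chi_{T_0}+\beta_1\chi_{T_1},\qquad g_{m,i}=\eta2^{-m}\xi_{m,i}.$$

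Each sequence $(g_{m,i})_i$ is weak* null by (2.1). Given $h$ as in (3.2), put $A=\bigcup_{j<m}\{\xi_{j,i_j}\ne0\}$ and $D=T_0\setminus A$. Then $\mu(A)\le p\mu(T_0)$, $\mu(D)\ge\mu(T_0)/2$, and $h=\beta$ on $D$.

We claim that there are $\rho$ and $c'$ such that

$$I(\rho)\le1,\qquad\int h\rho\,d\mu=\|h\|',\qquad\rho=c'\text{ on }D,\qquad|c'-c|\le d. \tag{3.10}$$

*Case 1: $\beta=0$.* Here $\Phi$ vanishes on $[0,b]$ and $h$ vanishes on $D$. Take any maximizer of $h$ on the unit ball, and redefine it to equal $c$ on $D$.

*Case 2: $\beta>0$.* On $A$ the function $h$ takes finitely many values, all in $[\beta-\eta,\beta+\eta]$. So we may define $\rho$ on $A$ as a simple function with $|\rho|\le R$ and $h\in\partial\Phi(\rho)$. Put $\rho=c_1$ on $T_1$, $\rho=c'\in[c-d,c+d]$ on $D$, and $\rho=0$ elsewhere. By (3.9),

$$I(\rho)=1+\int_A\big(\Phi(\rho)-\Phi(c)\big)\,d\mu+\beta(c'-c)\mu(D).$$

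The integral has absolute value at most $\Phi(R)\mu(A)\le\beta d\mu(D)$. Thus $c'$ can be chosen so that $I(\rho)=1$. Since $h\in\partial\Phi(\rho)$ everywhere, every $\tilde\rho$ in the unit ball satisfies

$$\int h(\tilde\rho-\rho)\,d\mu\le I(\tilde\rho)-I(\rho)\le0.$$

This proves (3.10).

Now set $\rho_i=\rho+d\,\xi_{m,i}\chi_D$. Its values on $D$ lie in $[a,b]$, so

$$I(\rho_i)=I(\rho)+\beta d\int_D\xi_{m,i}\,d\mu\to I(\rho)\le1.$$

As $\|\rho_i\|\le\max\{1,I(\rho_i)\}$, we get $\limsup_i\|\rho_i\|\le1$. By (2.1),

$$\int h\rho_i\,d\mu\to\|h\|',\qquad\int g_{m,i}\rho_i\,d\mu\to\eta2^{-m}d\,p_m\,\mu(D).$$

Hence (3.3) holds with $\delta_m=\eta2^{-m-1}d\,p_m\,\mu(T_0)$. ∎

We turn to the positive half of the alternative. The following lemma combines the subdifferential argument of [2] with the Baire category method of [6]. Let $\mathcal L(X)$ be the Banach space of bounded Lipschitzian functions on $X$, normed by the sum of the supremum norm and the Lipschitz constant.

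**Lemma 3.8.** *Let $X$ be a Banach space, $Z$ a reflexive Kadec–Klee space, $S\subset X\times Z$ a nonempty closed set, and $k\colon X\to[0,\infty)$ a continuous function. For all $(v,g)$ in a dense subset of $Z\times\mathcal L(X)$, the function*

$$\Theta_{v,g}(x,z)=\|z-v\|+k(x)+g(x)$$

*attains its infimum on $S$.*

*Proof.* Give $X\times Z$ the maximum norm. Let $S(v,g,\delta)$ be the set of points of $S$ at which $\Theta_{v,g}\le\inf_S\Theta_{v,g}+\delta$. Let $U_n$ consist of the pairs $(v,g)$ for which some $S(v,g,\delta)$ with $\delta>0$ is covered by finitely many sets of diameter at most $1/n$.

The set $U_n$ is open, because

$$S(v',g',\delta)\subset S\big(v,g,\delta+2\|v-v'\|+2\|g-g'\|\big).$$

If $(v,g)\in\bigcap_nU_n$, every minimizing sequence is totally bounded, so the infimum is attained. By Baire's theorem it remains to show that each $U_n$ is dense.

Fix $g$. The function $\varphi(v)=\inf_S\Theta_{v,g}$ is $1$-Lipschitzian. By Theorem 2.2(a), it suffices to approximate pairs $(v,g)$ for which there is $v^*\in\widehat\partial\varphi(v)$. Note that $\|v^*\|\le1$.

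Let $(x_j,z_j)$ be a minimizing sequence for $\Theta_{v,g}$. The sequence $(z_j)$ is bounded, so along a subsequence $z_j\to z$ weakly and $\|z_j-v\|\to\ell$. For $0<s<1$,

$$\varphi(v)+s\,v^*(z_j-v)-o(s)\le\varphi\big(v+s(z_j-v)\big)\le\Theta_{v,g}(x_j,z_j)-s\|z_j-v\|,$$

where $o(s)$ does not depend on $j$. Letting $j\to\infty$, dividing by $s$ and letting $s\downarrow0$, we find

$$\ell\le v^*(v-z)\le\|z-v\|\le\ell .$$

By the Kadec–Klee property, $z_j\to z$ in norm along the subsequence.

Consequently, for some $\delta>0$, the projection of $S(v,g,\delta)$ onto $Z$ is covered by finitely many sets of diameter at most $1/n$. Otherwise one could select a minimizing sequence whose $Z$-components are $1/(2n)$-separated.

Take $0<\lambda\le\delta$ and $(\hat x,\hat z)\in S(v,g,\lambda/3)$, and put

$$g'(x)=g(x)+\lambda\min\{1,\,2n\|x-\hat x\|\}.$$

Every $(x,z)\in S(v,g',\lambda/3)$ satisfies $\Theta_{v,g'}(x,z)\le\varphi(v)+2\lambda/3$. It therefore belongs to $S(v,g,\delta)$ and satisfies $\|x-\hat x\|<1/(2n)$. Thus $(v,g')\in U_n$. Since $\|g'-g\|\le\lambda(1+2n)$ can be made arbitrarily small, $U_n$ is dense. ∎

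**Proposition 3.9.** *Let $Z$ be reflexive and Kadec–Klee. Suppose that $F$ passes the nearest-point test at $\omega_0$ with data $\sigma,r,V$, and put $\gamma=\frac r8\min\{1,\sigma\}$. Then*

$$\operatorname{dist}(x,F_y^{-1}(v))\le\frac1\sigma\operatorname{dist}(v,F_y(x)) \tag{3.11}$$

*for all $y\in V$, $x\in B_{r/2}(x_0)$ and $v\in B_{r/4}(0)$ with $\operatorname{dist}(v,F_y(x))<\gamma$. In particular, the nearest-point criterion is valid in $Z$.*

*Proof.* Fix $y\in V$, $v\in B_{r/4}(0)$ and $t\in(\sigma/2,\sigma)$. We first prove the following claim: if $\hat x\in B_{3r/4}(x_0)$ and $\operatorname{dist}(v,F_y(\hat x))<\alpha\le\gamma$, then for every $\varepsilon>0$ there is $x'$ with

$$\|x'-\hat x\|\le\alpha/t,\qquad\operatorname{dist}(v,F_y(x'))<\varepsilon. \tag{3.12}$$

Choose $0<\eta<\min\{\varepsilon,\sigma-t,r/4\}$ such that $\operatorname{dist}(v,F_y(\hat x))+3\eta<\alpha$. By Lemma 3.8 there are $v'$ and $g$ with $\|v'-v\|<\eta$ and $\|g\|<\eta$ for which

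$$\|z-v'\|+t\|x-\hat x\|+g(x)$$

has a minimizer $(x',z')$ on $\operatorname{gph}F_y$. Comparison with the points of $\{\hat x\}\times F_y(\hat x)$ gives

$$\|z'-v'\|+t\|x'-\hat x\|<\alpha .$$

Hence $x'\in B_r(x_0)$ and $v',z'\in B_r(0)$. Minimality with respect to $z$ shows that $z'\in\mathcal M(v',F_y(x'))$.

Suppose that $z'\neq v'$. Then $v'\notin F_y(x')$. Theorem 2.2(b), applied in $X\times Z$, provides a unit functional $z^*$ with $z^*(z'-v')=\|z'-v'\|$ and an element $x^*\in D^*F_y(x',z')(z^*)$ with $\|x^*\|\le t+\eta<\sigma$. This contradicts the test. Therefore $v'=z'\in F_y(x')$, and (3.12) follows.

Now let $x_1=x$ be as in the statement. Choose $\alpha_j>0$ with $\alpha_1>\operatorname{dist}(v,F_y(x))$ and $\sum_j\alpha_j\le\gamma$. The claim yields successively points $x_j$ with

$$\operatorname{dist}(v,F_y(x_j))<\alpha_j,\qquad\|x_{j+1}-x_j\|\le\alpha_j/t .$$

They remain in $B_{3r/4}(x_0)$ because $\gamma/t\le r/4$. They converge, and their limit belongs to $F_y^{-1}(v)$ because the graph is closed. Thus $\operatorname{dist}(x,F_y^{-1}(v))\le\sum_j\alpha_j/t$. Letting $\sum_j\alpha_j\downarrow\operatorname{dist}(v,F_y(x))$ and $t\uparrow\sigma$ gives (3.11). The last assertion is the case $v=0$. ∎

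**Remark 3.10.** Proposition 3.9 needs no inner semicompactness, but the target $v$ in (3.1) must be allowed to move. For instance, let $X=Y=\mathbb R$, $Z=\ell_2$ and $F(x,y)=\{y(1+1/n)e_n: n\in\mathbb N\}$, where $(e_n)$ is the unit vector basis. For $y\ne0$ the origin has no nearest point in $F(x,y)$, so the test restricted to $v=0$ is vacuous. Yet $G(y)=\emptyset$ and $\operatorname{dist}(0,F(x,y))=|y|$.

*Proof of Theorem 3.3.* The implication (v) ⟹ (i) follows from Theorem 2.3 and Propositions 3.5 and 3.6(b), together with the reflexivity of $\ell_p(E)$ for reflexive $E$. Theorem 2.1(a) gives (i) ⟹ (ii), and (ii) ⟹ (iii) is clear. Proposition 3.9 gives (i) ⟹ (iv).

To prove (iv) ⟹ (iii), let $C$ be antiproximinal. Join a point outside $C$ to a point of $C$ by a segment, and translate its first point in $C$ to the origin. We may then assume that $0\in C$ and that, for some $e\in Z$, $ye\notin C$ for all $y\in(0,1]$. Put

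$$F(x,y)=C-ye,\qquad x,y\in\mathbb R .$$

All values of $F$ are antiproximinal, so (3.1) is never satisfied and $F$ passes the test at $(0,0,0)$. However, for $y\in(0,1]$ we have $G(y)=\emptyset$ and $\operatorname{dist}(0,F(x,y))\le y\|e\|$. Hence (iv) fails.

Finally, suppose that (v) fails and that $Z$ is reflexive. In case (A), $E$ is not Kadec–Klee, and Proposition 3.5 applies. In case (B), $E$ is not strongly convex, and Proposition 3.6(a) applies. In case (C), either $E$ is not strongly convex or $\Phi$ is not strictly convex, and Proposition 3.6(a) or 3.7 applies. So whenever (v) fails, $Z$ is nonreflexive or has property (R). By Proposition 3.4, it has property (N) and contains the asserted antiproximinal sets. This proves (iii) ⟹ (v) and the last statement. ∎

Since $E$ is arbitrary in Theorem 3.3, we obtain two characterizations among all Banach spaces.

**Corollary 3.11.** *Let $E\neq\{0\}$ be a Banach space and $1<p<\infty$.*

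(a) *$E$ is reflexive and Kadec–Klee if and only if $\ell_p(E)$ contains no antiproximinal set.*

(b) *$E$ is strongly convex if and only if $L_p([0,1];E)$ contains no antiproximinal set.*

*In particular, for any norm on $\mathbb R^n$, the space $L_p([0,1];\mathbb R^n)$ contains an antiproximinal set exactly when that norm is not strictly convex.*

Scalar examples are given by $\Phi(t)=\max\{t,t^2\}$ and $\Phi(t)=(t-1)_+^2$. In both cases $L_\Phi[0,1]$ is $L_2[0,1]$ with an equivalent norm, and it contains an antiproximinal set.

The alternative also extends to proximal mappings.

**Corollary 3.12.** *Let $Z$ be a space in Theorem 3.3 for which* (v) *fails. There is a Lipschitzian function $\varphi\colon Z\to\mathbb R$ such that $\varphi+\lambda\|\cdot-v\|^2$ has no minimizer, whatever $v\in Z$ and $\lambda>0$.*

*Proof.* Take $\varphi=\psi-f$ from (N). A minimizer $z\ne v$ would minimize $\varphi$ on the ball $B_{\|z-v\|}(v)$, which is impossible. The point $v$ is not a minimizer either: for a unit vector $e$ with $f(e)>\varepsilon$, we have $\varphi(v+te)\le\varphi(v)-t(f(e)-\varepsilon)$ for all $t>0$. ∎

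In the simplest case of Corollary 3.11, the set can be chosen smooth and given by a formula.

**Example 3.13.** Let $Z=L_2([0,1];\mathbb R^2)$ with

$$\|w\|^2=\int_0^1\max\{|w_1|,|w_2|\}^2\,dt.$$

We construct an antiproximinal $C^\infty$ hypersurface in $Z$.

Let $(\xi_{m,i})_i$ be the Rademacher functions of $T_m=(2^{-m},2^{1-m})$, extended by zero. Choose a $C^\infty$ function $\zeta\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put

$$u_m(w)=\prod_{i=1}^\infty\Big[1-(1-2^{-i})\,\zeta\Big(m2^m\int\xi_{m,i}w_2\,dt\Big)\Big].$$

By Bessel's inequality, the number of arguments of $\zeta$ that exceed $1/4$ is bounded as $w$ ranges over a bounded set. The other factors equal one near $w$. Hence $u_m$ is a $C^\infty$ function with values in $(0,1]$, and each of its derivatives is bounded on bounded sets.

Choose a strictly decreasing sequence $a_m>0$ such that $a_mu_1\cdots u_m$ and its derivatives up to order $m$ are bounded by $2^{-m}$ on $B_m(0)$. Then

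$$\varphi(w)=\int_0^1w_1\,dt-\sum_{m=1}^\infty(-1)^ma_mu_1(w)\cdots u_m(w)$$

is of class $C^\infty$. The series depends only on $w_2$, so $\Omega=\{\varphi=0\}$ is a $C^\infty$ graph over the hyperplane $\{\int w_1\,dt=0\}$.

Suppose that $v+w$ maximizes or minimizes $\varphi$ on a ball $B_r(v)$ with $r>0$. The derivative of $\varphi$ there has the form $(1,\tau)$ with $\tau\in L_2$, and $w$ is an extremum of this functional on $rB_Z$. Equality in the Cauchy–Schwarz inequality gives, almost everywhere,

$$\max\{|w_1|,|w_2|\}=\frac{r(1+|\tau|)}{\|1+|\tau|\|_2}\ge r':=\frac r{\|1+|\tau|\|_2}.$$

Choose $m>1/r'$, even in the case of a maximum and odd in the case of a minimum. At $v+w$, the tail of the alternating series beginning with index $m$ is nonzero and has sign $(-1)^m$.

Replace $w_2$ on $T_m$ by $r'\xi_{m,i}$. The new point stays in the ball, and $\int w_1\,dt$ and all $u_j$ with $j\ne m$ are unchanged. Since

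$$m2^m\int\xi_{m,i}(v_2+r'\xi_{m,i})\,dt\to mr'>1,$$

the new value of $u_m$ is at most $2^{-i}$ for large $i$. So the tail tends to zero, which contradicts extremality.

Thus $\varphi$ has no extremum on any ball of positive radius. If $v\notin\Omega$ had a nearest point in $\Omega$, then $\varphi$ would have constant sign inside the corresponding ball, and that point would be an extremum. Hence $\Omega$ is antiproximinal.

**Remark 3.14.** Corollary 3.10 of [9], as printed, assumes inner semicompactness of the multifunction, whereas its proof uses that of the metric projection. The distinction matters. A constant multifunction with an antiproximinal value satisfies the printed hypotheses and is not metrically regular at boundary points of that value. Proposition 3.9 shows that the metric regularity conclusion of that corollary holds with neither assumption when the range space is reflexive and Kadec–Klee.

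**Remark 3.15.** The equivalence (i) ⟺ (iii) does not extend to all Banach spaces, by the example of Borwein and Fitzpatrick [2] mentioned in the introduction. If $E$ is their space, then nearest points are dense in the boundary of every closed subset of $E$, while $\ell_2(E)$ contains an antiproximinal set by Corollary 3.11. We do not know whether (R) is necessary for a reflexive space to contain an antiproximinal set. Case (C) has been proved only for the Luxemburg norm.
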